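# Lipschitz Dependence of Iteration Counts on the Warm Start

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how different the convergence curves of two warm starts can be. At one prescribed tolerance, arbitrarily close warm starts can need arbitrarily different numbers of iterations. Across tolerances, this cannot happen. For proximal gradient descent with step size at most $1/L$, the iteration count, viewed as a function of the squared tolerance, is an $L^2$-nonexpansive function of the warm start, up to two iterations. Soft-thresholding realizes every finite family of terminating curves with equality, so the description is exact up to those two iterations. For convex gradient flows the inequality has no error term and extends the nonexpansiveness of the decreasing rearrangement. For averaged operators such as ADMM, the Lipschitz constant grows as the square root of the iteration cap, and we find its sharp leading coefficient. As a consequence, the mean iteration counts of learned warm starts generalize at most tolerances, although they can fail to generalize at a prescribed one.

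## 1 Introduction

This paper compares runs of the fixed-point iteration
$$z^{t+1}=T(z^t),\qquad z^0=z,$$
from different *warm starts* $z\in\mathbf R^p$. The operator $T$ is averaged and has a fixed point, so the *fixed-point residual* $\rho_t(z)=\|z^{t+1}-z^t\|$ decreases to zero. A solver with tolerance $\epsilon$ stops after
$$\tau_e(z)=\min\{t\ge 0:\rho_t(z)^2\le e\},\qquad e=\epsilon^2,$$
iterations. We call $\tau(z):e\mapsto\tau_e(z)$ the *count curve* of $z$. Our question is which pairs of count curves can come from two warm starts at a given distance.

**Learned warm starts.** The question arises from the work of Sambharya, Hall, Amos, and Stellato (2023b), who train a neural network to predict warm starts. Their opening example shows three points, equally far from the solution, with very different convergence curves. Their theory bounds the residual after a fixed number of steps by controlling how a perturbation of the warm start changes it. Their tables, however, report mean iteration counts over a range of tolerances. Passing from residuals to counts means inverting a curve that may be almost flat, so the residual bounds do not carry over.

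**Our contributions.** We prove that
$$\int_0^\infty\big(|\tau_e(z)-\tau_e(z')|-c\big)_+^2\,de\ \le\ \Lambda^2\|z-z'\|^2 \tag{1}$$
with the allowance $c$ and the constant $\Lambda$ in Table 1. Neither depends on the dimension, on a condition number, or on the distance to a solution.

**Table 1.** Constants in (1). Here $\eta$ is the step size and $\kappa=\alpha/(1-\alpha)$.

| Method | $c$ | $\Lambda$ | Sharpness |
|---|---|---|---|
| Gradient descent with $\eta\le 1/L$; proximal point | 1 | 1 | both optimal |
| Proximal gradient, $\eta\le 1/L$ | 2 | 1 | $\Lambda$ optimal |
| Proximal gradient, $1/L<\eta<2/L$ | 2 | depends only on $\eta L$ | must diverge as $\eta L\to2$ |
| Convex gradient flows | 0 | 1 | both optimal |
| $\alpha$-averaged, counts capped at $n$ | 1 | $2\sqrt{\kappa n}$ | optimal as $n\to\infty$ |

For proximal gradient descent we also prove a converse. Any two terminating curves occur for a weighted $\ell_1$ norm, at a distance equal to their $L^2$ distance. This determines the worst-case effect of perturbing a warm start with a known convergence curve, up to a shift of two steps.

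Finally, we bound the $L^2$ gap between the training and test curves of mean iteration counts, uniformly over a class of predictors. No such bound holds at a single tolerance.

**Notation.** Norms are Euclidean for vectors and $L^2(0,\infty)$ for curves. We write $x_+=\max(x,0)$, and $\mathbf 1\{\cdot\}$ is an indicator. An operator is $\alpha$-averaged if it equals $(1-\alpha)I+\alpha R$ with $R$ nonexpansive and $0<\alpha<1$. The letter $C$ denotes universal constants.

**Outline.** Section 2 discusses earlier work, and Section 3 introduces the distance that we use between curves. Section 4 contains the perturbation bounds and Section 5 the generalization bounds. Longer proofs are in Appendix A.

## 2 Related work

**Regularizing effects of gradient flows.** The closest result we know is the estimate
$$|\partial\Phi|^2(P_tx)\le|\partial\Phi|^2(y)+d(x,y)^2/t^2 \tag{2}$$
for the gradient flow $P_t$ of a convex functional $\Phi$ (Ambrosio et al., 2008, Theorem 4.3.2; Muratori and Savaré, 2020). It refines an inequality of Brezis (1973). It says that each rectangle lying between two convergence curves has $(\text{width})^2\times\text{height}\le d(x,y)^2$. We bound the integral over the whole region between the curves, with the same constant. Estimates over a lattice of index pairs go back to Crandall and Liggett (1971). In our proof, the residuals choose the path through the lattice.

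**Shapes of convergence curves.** Siegel and Wojtowytsch (2023) study which energy decay profiles convex gradient flows can have. Barzilai et al. (2025) determine the step sizes for which gradient descent has a convex objective curve. These results concern one trajectory, whereas we compare two.

**Generalization guarantees for warm starts.** Sambharya et al. (2023a,b) bound the expected residual after a fixed number of steps. Pan et al. (2026) study how many stored solutions a given iteration budget requires. PAC-Bayes bounds for randomized predictors are available for the probability of missing a tolerance (Sambharya and Stellato, 2024) and for bounded stopping times (Ochs and Sucker, 2024). Gupta and Roughgarden (2017) control iteration counts when learning a step size, under a guaranteed-progress assumption. Our bound covers deterministic predictors and all tolerances together. For proximal gradient descent it needs neither an iteration cap nor linear convergence.

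## 3 Iteration-count framework

### 3.1 An illustrative example

Let $T$ be the proximal operator of $\epsilon|x|+y^2/2$ on $\mathbf R^2$. Take $z=(n\epsilon,0)$ and $z'=(n\epsilon,\gamma)$ with $0<\gamma\le\epsilon$. Then
$$\rho_t(z)^2=\epsilon^2\mathbf 1\{t<n\},\qquad \rho_t(z')^2=\epsilon^2\mathbf 1\{t<n\}+4^{-t-1}\gamma^2 .$$
At tolerance $\epsilon$, the first point needs no iterations and the second needs $n$, however small $\gamma$ is. Yet this gap of $n$ lasts only while $\epsilon^2\le e<\epsilon^2+4^{-n}\gamma^2$.

Now let $T$ be the proximal operator of $\lambda|x|$ on $\mathbf R$. The warm starts $n\lambda$ and $n'\lambda$ need $n$ and $n'$ iterations for every $e<\lambda^2$, and none otherwise. The $L^2$ distance between their count curves is exactly their distance $\lambda|n-n'|$. We will see that this behavior is extremal.

### 3.2 Distance between count curves

Counts are integers, so we must allow for rounding. For a function $x$ on $(0,\infty)$ and $c\ge0$, define
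$$[x]_c=\Big(\int_0^\infty(|x(e)|-c)_+^2\,de\Big)^{1/2}.$$
This is the $L^2$ distance from $x$ to the functions bounded by $c$. It is convex and 1-Lipschitz in $x$, and $[x+y]_{c+c'}\le[x]_c+[y]_{c'}$. Inequality (1) reads $[\tau(z)-\tau(z')]_c\le\Lambda\|z-z'\|$.

## 4 Perturbation bounds

We first prove a coupling lemma. We then apply it to proximal gradient descent and to gradient flows. General averaged operators need a different argument.

### 4.1 Preliminaries

**Definition 4.1 (Descent system).** A descent system is a nonexpansive map $T$ on a metric space $(X,d)$, together with functions $F:X\to(-\infty,\infty]$, $\varphi:X\to\mathbf R$ and $S:X\to[0,\infty]$, such that for all $x,y\in X$,
$$d(Tx,y)^2\le d(x,y)^2+2F(y)-2\varphi(x), \tag{3}$$
$$S(Tx)\le 2F(x)-2\varphi(x)\le S(x),\qquad S(Tx)\le 2\varphi(x)-2F(Tx)\le S(x). \tag{4}$$

One should think of $F$ as the objective, $\varphi$ as its value half a step later, and $S$ as its squared slope. By (4), $S$ is nonincreasing along trajectories and is finite after one step. Also, $F$ is finite wherever $S$ is. Define
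$$\nu_e(x)=\#\{t\ge0:S(T^tx)>e\}.$$

**Lemma 1.** *In a descent system, if $\nu_e(u)$ and $\nu_e(v)$ are finite for all $e>0$, then $[\nu(u)-\nu(v)]_1\le d(u,v)$.*

*Proof.* Write $u_t=T^tu$, $v_t=T^tv$, $a_t=S(u_t)$, $b_t=S(v_t)$ and $d_t=d(u_t,v_t)$.

*Step 1: a single run.* Suppose that $a_{t+1}>b_t$ for $0\le t<m$. Let
$$\Delta(e)=\#\{0\le t<m: b_t\le e<a_{t+1}\}.$$
We claim that
$$\int_0^\infty\Delta(e)^2\,de\le d_0^2-d_m^2. \tag{5}$$

Merge the nonincreasing lists $a_1,\dots,a_m$ and $b_0,\dots,b_{m-1}$ into one list $c_1\ge\dots\ge c_{2m}$. Read it as a lattice path from $(0,0)$ to $(m,m)$. The entry $a_{i+1}$ moves $(i,j)$ to $(i+1,j)$, and the entry $b_j$ moves $(i,j)$ to $(i,j+1)$. Since $a_{t+1}>b_t$, the lead $\ell=i-j$ is never negative. Along the path, consider
$$W=d(u_i,v_j)^2+2\ell\,\big(F(u_i)-F(v_j)\big),$$
where the second term is omitted when $\ell=0$. The values of $F$ used here are finite, because $b_0<a_1<\infty$.

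By (3) with $y=v_j$, and then (4), a move of $u$ changes $W$ by at most
$$-2\big(\varphi(u_i)-F(u_{i+1})\big)-2\ell\big(F(u_i)-F(u_{i+1})\big)\le-(2\ell+1)\,a_{i+1}. \tag{6}$$
By (3) with $y=u_i$, and then (4), a move of $v$ changes $W$ by at most
$$2\big(F(v_j)-\varphi(v_j)\big)+2(\ell-1)\big(F(v_j)-F(v_{j+1})\big)\le(2\ell-1)\,b_j. \tag{7}$$

Let $\ell_k$ be the lead after $k$ moves. In both cases the $k$-th move changes $W$ by at most $c_k(\ell_{k-1}^2-\ell_k^2)$. Since $\ell_0=\ell_{2m}=0$, summation by parts gives
$$d_m^2-d_0^2\le-\sum_{k=1}^{2m-1}\ell_k^2\,(c_k-c_{k+1}).$$
For $c_{k+1}\le e<c_k$ we have $\Delta(e)=\ell_k$, and $\Delta$ vanishes elsewhere. This proves (5).

*Step 2: summing over runs.* Let $U=\{t:a_{t+1}>b_t\}$, and call its maximal intervals of integers *runs*. For each $e$, the set $\{t:b_t\le e<a_{t+1}\}$ is an interval contained in $U$, so it lies in one run. It has $(\nu_e(u)-\nu_e(v)-1)_+$ elements. Apply (5) to every run, using finite initial segments if a run is infinite. This gives
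$$\int_0^\infty(\nu_e(u)-\nu_e(v)-1)_+^2\,de\le\sum_{t\in U}(d_t^2-d_{t+1}^2).$$
Exchanging $u$ and $v$ gives the same bound with $U'=\{t:b_{t+1}>a_t\}$. The sets $U$ and $U'$ are disjoint because both sequences are nonincreasing. All the terms $d_t^2-d_{t+1}^2$ are nonnegative, so the two sums add up to at most $d_0^2$. ∎

The coupling always advances the trajectory with the larger slope. A lead that opens at one tolerance must close at a smaller one, and this uses up distance between the trajectories.

### 4.2 Proximal gradient operators

Let $f$ be convex and $L$-smooth, let $g$ be closed, proper and convex, and suppose that $f+g$ has a minimizer. Consider
$$T(z)=\operatorname{prox}_{\eta g}(z-\eta\nabla f(z)),\qquad 0<\eta<2/L. \tag{8}$$

**Theorem 2.** *Let $K=(\eta L-1)_+/(2-\eta L)$ and $\Lambda=\max(1,K)\sqrt{1+2K}$. For the operator (8) and all $z,z'\in\mathbf R^p$,*
$$[\tau(z)-\tau(z')]_2\le\Lambda\|z-z'\|.$$
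*In particular, $\Lambda=1$ when $\eta\le1/L$. If $g=0$, the allowance $2$ can be replaced by $1$. If $f=0$, it can be replaced by $1$ with $\Lambda=1$.*

See Appendix A.1 for the proof.

No allowance below $1$ is possible. If $T\equiv0$ on $\mathbf R$, the counts of $z$ and $z'$ differ on an interval of length $|z^2-z'^2|$, which is not $O(|z-z'|^2)$. This operator is both a gradient step and a proximal operator.

The constant must also diverge as $\eta L\to2$. Indeed, for $f(z)=Lz^2/2$ and $g=0$, we have $\tau_e(0)=0$ while $\tau_e(1)\to\infty$ for every $e<4$. We do not claim that our $\Lambda$ is optimal for $\eta>1/L$, or that the allowance $2$ is needed for composite problems.

The next result is the converse for short steps.

**Proposition 3.** *Take finitely many nonincreasing, eventually zero sequences $(\rho^a_t)_{t\ge0}$, indexed by $a$, with count curves $\tau^a$. There are weights $\lambda_k>0$ and points $z^a$ such that the proximal operator of $\sum_k\lambda_k|z_k|$ satisfies*
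$$\rho_t(z^a)=\rho_t^a,\qquad \|z^a-z^b\|=[\tau^a-\tau^b]_0\qquad\text{for all }a,b,t.$$

*Proof.* List zero and the squared entries of all the sequences as $0=e_0<\dots<e_p$. The curve $\tau^a$ takes a constant value $n_k^a$ on $(e_{k-1},e_k)$ and vanishes beyond $e_p$. Set $\lambda_k^2=e_k-e_{k-1}$ and $z^a_k=n_k^a\lambda_k$. The distances are then as stated. Each iteration lowers coordinate $k$ by $\lambda_k$ until it reaches zero. Hence $\rho_t(z^a)^2=\sum_k\lambda_k^2\mathbf 1\{n_k^a>t\}$. This is the length of $\{e:\tau^a_e>t\}$, which is $(\rho_t^a)^2$. ∎

Thus, over all operators (8) with $\eta\le1/L$, the least distance at which two terminating curves $\tau,\tau'$ can occur lies between $[\tau-\tau']_2$ and $[\tau-\tau']_0$. Taking large counts shows that $\Lambda=1$ is optimal for every fixed allowance.

We can now evaluate the *marginal fixed-point residual* of Sambharya et al. (2023b),
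$$\bar\rho_{t,\gamma}(z)=\max_{\|z'-z\|\le\gamma}\rho_t(z').$$
Their Lemma 7 bounds it through distances to the solution set. The following bound uses only the observed residuals.

**Corollary 4.** *Let $\gamma>0$, $t\ge2$ and $\rho_0\ge\dots\ge\rho_t\ge0$. For $m\le t$, let $G_m$ be the unique solution $G$ of*
$$\sum_{j=0}^m\big(2(m-j)+1\big)\,(G-\rho_j^2)_+=\gamma^2 .$$
*Consider all operators (8) with $\eta\le1/L$, and all points $z$ whose first residuals are $\rho_0,\dots,\rho_t$. Over these,*
$$G_t\le\sup\bar\rho_{t,\gamma}(z)^2\le G_{t-2}.$$

*Proof.* The left side of the defining equation equals
$$H_m(G)=\int_0^G(m+1-\tau_e(z))_+^2\,de.$$
If $\|z'-z\|\le\gamma$ and $G=\rho_t(z')^2$, then $\tau_e(z')\ge t+1$ for $e<G$. Theorem 2 gives $H_{t-2}(G)\le\gamma^2$, which is the upper bound.

For the lower bound, apply Proposition 3 to the sequences $(\rho_j)_{j\le t}$ and $(\max(\rho_j,\sqrt{G_t}))_{j\le t}$, padded with zeros. The squared distance between their count curves is $H_t(G_t)=\gamma^2$. ∎

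### 4.3 Gradient flows

In continuous time the allowance disappears, and no linear structure is needed. Let $\Phi$ be a proper, lower semicontinuous functional that is bounded below on a metric space $(X,d)$. Suppose that $\Phi$ has a gradient flow $P_t$ on the closure of its domain, in the sense of the evolution variational inequality
$$\tfrac12\tfrac{d}{dt}\,d(P_tx,y)^2\le\Phi(y)-\Phi(P_tx). \tag{9}$$
This holds for every such convex functional on a Hilbert space. Let $|\partial\Phi|$ be the metric slope, and define
$$\mathsf t_e(x)=\inf\{t>0:|\partial\Phi|^2(P_tx)\le e\}.$$

**Theorem 5.** *For all $x,y$ in the closure of the domain of $\Phi$,*
$$\int_0^\infty\big(\mathsf t_e(x)-\mathsf t_e(y)\big)^2\,de\le d(x,y)^2 .$$

See Appendix A.2 for the proof.

Restricting the integral to $|\partial\Phi|^2(y)\le e<|\partial\Phi|^2(P_tx)$ recovers (2).

If $\Phi$ is the $L^1$ norm on $L^2(0,1)$, the flow is soft-thresholding and $\mathsf t(x)$ is the decreasing rearrangement of $|x|$. Theorem 5 then becomes the classical $L^2$-nonexpansiveness of rearrangement (see Crandall and Tartar, 1980). Equality holds for all nonnegative nonincreasing $x$ and $y$.

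If $\Phi$ is the entropy relative to a log-concave probability measure, the theorem concerns Langevin dynamics. The times at which two solutions reach each level of relative Fisher information differ in $L^2$ by at most the 2-Wasserstein distance between their initial laws.

### 4.4 Averaged operators

Now let $T$ be any $\alpha$-averaged operator, and put $\kappa=\alpha/(1-\alpha)$. We cap the number of iterations at $n\ge1$ and write $\tau^n_e=\min(\tau_e,n)$.

**Lemma 6.** *For all $z,z'$ and all integers $k\ge0$ and $m\ge1$,*
$$\rho_{k+m}(z')^2\le\rho_k(z)^2+\kappa\|z-z'\|^2/m .$$

*Proof.* Let $r=I-T$. Averagedness is equivalent to
$$(1+\kappa^{-1})\|r(x)-r(y)\|^2\le2\langle r(x)-r(y),x-y\rangle$$
for all $x,y$ (Bauschke and Combettes, 2017, Chapter 4). Take $x=Tu$ and $y=v$, and set $\xi=r(Tu)-r(v)$. Since $Tu-v=(Tu-Tv)-r(v)$, we obtain
$$\rho_1(u)^2-\rho_0(v)^2=2\langle\xi,r(v)\rangle+\|\xi\|^2\le2\langle\xi,Tu-Tv\rangle-\kappa^{-1}\|\xi\|^2\le\kappa\|u-v\|^2 .$$
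We now subdivide the segment, as one does for a Harnack inequality. Let $z_j=z+(j/m)(z'-z)$. Apply the last bound to $u=T^{k+j}z_{j+1}$ and $v=T^{k+j}z_j$, which are at most $\|z-z'\|/m$ apart. Summing over $0\le j<m$ gives the claim. ∎

**Theorem 7.** *For every $\alpha$-averaged operator and all $z,z'$,*
$$[\tau^n(z)-\tau^n(z')]_1^2\le4\kappa n\,\|z-z'\|^2 .$$
*For every $\alpha$ and every fixed allowance $c\ge1$, the best constant is $(4-o(1))\kappa n$ as $n\to\infty$, already for linear operators on $\mathbf R^2$.*

See Appendix A.3 for the proof.

For $\alpha=1/2$, the extremal operators are those of Douglas–Rachford splitting applied to two lines at a small angle. The dependence on the cap is therefore unavoidable for ADMM, even on linear feasibility problems.

## 5 Generalization bounds

### 5.1 All tolerances together

We adopt the setting of Sambharya et al. (2023b). A parameter $\theta\sim Q$ determines an operator $T_\theta$, and we observe independent samples $\theta_1,\dots,\theta_N$. The predictors $h_w$, for $w\in\mathcal W$, satisfy
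$$\operatorname{dist}(h_w(\theta),\operatorname{fix}T_\theta)\le D\quad\text{for all }\theta\text{ and }w.$$
We assume that all maps are measurable and that $\mathcal W$ is countable. There are two cases.

- **(a)** Every $T_\theta$ has the form (8), with the constant of Theorem 2 at most $\Lambda$. Counts are not capped.
- **(b)** Every $T_\theta$ is $\alpha$-averaged, counts are capped at $n$, and $\Lambda=2\sqrt{\kappa n}$.

Let $\tau_{\theta,e}$ denote the count for $T_\theta$. The mean counts on test and training data are
$$I_e(w)=\mathbf E\,\tau_{\theta,e}(h_w(\theta)),\qquad \hat I_e(w)=\frac1N\sum_{i=1}^N\tau_{\theta_i,e}(h_w(\theta_i)).$$
With independent standard Gaussian vectors $\zeta_i\in\mathbf R^p$, the Gaussian complexity of the class is
$$\mathcal G_N=\mathbf E\sup_w\frac1N\sum_{i=1}^N\langle\zeta_i,h_w(\theta_i)\rangle .$$
It is $O(N^{-1/2})$ for a fixed ReLU architecture with bounded inputs and weights (see Bartlett and Mendelson, 2002).

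**Theorem 8.** *Let $0<\delta<1$. In either case, with probability at least $1-\delta$, every $w\in\mathcal W$ satisfies*
$$[I(w)-\hat I(w)]_5\ \le\ \mathcal E:=C\Lambda\Big(\mathcal G_N+D\sqrt{\log(2/\delta)/N}\Big).$$

See Appendix A.4 for the proof.

To interpret the bound, take any $w$ and $\epsilon$, possibly chosen after training, and draw $e$ uniformly from $[\epsilon^2,2\epsilon^2]$. By Cauchy–Schwarz, the training and test counts differ on average by at most $5+\mathcal E/\epsilon$. By Chebyshev's inequality, they differ by more than $5+k\mathcal E/\epsilon$ with probability at most $1/k^2$.

The complexity term is needed. Take any class of scalar predictors bounded by $\gamma$. Append to $\theta$ an independent random sign $s$ that the predictors ignore, and let $T_\theta$ be the proximal operator of $\lambda|z-s\gamma|$. For $e<\lambda^2$, the count is within $1$ of $(\gamma-sh_w(\theta))/\lambda$. Hence
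$$[I(w)-\hat I(w)]_5\ge\frac1N\sum_i s_ih_w(\theta_i)-7\lambda .$$
For small $\lambda$, the expected supremum is essentially at least the Rademacher complexity of the class. That quantity is within a factor $O(\sqrt{\log N})$ of $\mathcal G_N$.

### 5.2 A prescribed tolerance

The exceptional tolerances in Theorem 8 depend on $w$, and they can include a tolerance fixed in advance. The construction below uses points in convex position, in the manner of Feldman (2016).

**Proposition 9.** *Let $0<\gamma\le\epsilon$ and let $n\ge1$ be an integer. There are proximal operators $T_\theta$ on $\mathbf R^3$, a distribution $Q$, and a class of constant predictors with $D\le(n+2)\epsilon$ and $\mathcal G_N\le\gamma\sqrt{2/N}$, with the following property. For every $N$, almost surely some $w$ has*
$$\hat I_{\epsilon^2}(w)=0\qquad\text{and}\qquad I_{\epsilon^2}(w)=n/2.$$

*Proof.* Choose distinct points $y_0,y_1,\dots$ on the circle of radius $\gamma$ about the origin in $\mathbf R^2$, with $y_w\to y_0$. Let $\theta$ be uniform on $[0,1]$. Let $B_\theta$ be the convex hull of $y_0$ and of those $y_w$ for which the $w$-th binary digit of $\theta$ is $1$. This set is compact, and it contains $y_w$ exactly when that digit is $1$.

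Let $T_\theta$ be the proximal operator of $\epsilon|x|+\operatorname{dist}(y,B_\theta)^2/2$, and let $h_w\equiv(n\epsilon,y_w)$ for $w\ge1$. The bounds on $D$ and $\mathcal G_N$ are immediate. As in Section 3.1,
$$\rho_t(h_w)^2=\epsilon^2\mathbf 1\{t<n\}+4^{-t-1}\operatorname{dist}(y_w,B_\theta)^2 .$$
The count at tolerance $\epsilon$ is therefore $0$ if the $w$-th digit is $1$, and $n$ otherwise. Almost surely, some digit equals $1$ in all $N$ samples. ∎

## Appendix A Proofs

### A.1 Proof of Theorem 2

Replace $f,g,L$ by $\eta f,\eta g,\eta L$, and increase $L$ to $1$ if it is smaller. Thus $\eta=1$, $1\le L<2$ and $K=(L-1)/(2-L)$. Put $F=f+g$ and $S(x)=\operatorname{dist}(0,\partial F(x))^2$, with $S(x)=\infty$ if $\partial F(x)$ is empty. Let $\varphi$ be the forward–backward envelope (Patrinos and Bemporad, 2013),
$$\varphi(x)=\min_y\Big\{f(x)+\langle\nabla f(x),y-x\rangle+g(y)+\tfrac12\|y-x\|^2\Big\}.$$
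The minimum is attained at $y=Tx$.

**One-step inequalities.** These are standard; compare Zhang and Zhang (2019). We use the inequality (Nesterov, 2018, Theorem 2.1.5)
$$f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\tfrac1{2L}\|\nabla f(x)-\nabla f(y)\|^2 . \tag{10}$$
The function minimized in $\varphi$ is 1-strongly convex. Together with (10), this gives
$$\|Tx-y\|^2\le\|x-y\|^2+2F(y)-2\varphi(x)-L^{-1}\|\nabla f(x)-\nabla f(y)\|^2 . \tag{11}$$
Adding (10) to itself with $x$ and $y$ exchanged gives cocoercivity, and hence
$$\|Tx-Ty\|^2\le\|x-y-\nabla f(x)+\nabla f(y)\|^2\le\|x-y\|^2-\tfrac{2-L}{L}\|\nabla f(x)-\nabla f(y)\|^2 . \tag{12}$$

Write $r=x-Tx$, $q=\nabla f(x)-\nabla f(Tx)$ and $\beta(x)=(1-1/L)\|q\|^2$. For any $s\in\partial F(x)$, we have $s-\nabla f(x)\in\partial g(x)$, so $\varphi(x)\ge F(x)-\|s\|^2/2$. Combining this with (11) at $y=x$ gives
$$\|r\|^2\le2F(x)-2\varphi(x)\le S(x). \tag{13}$$
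The optimality condition for $Tx$ says that $r-q\in\partial F(Tx)$. By the second inequality of (12) with $y=Tx$,
$$S(Tx)\le\|r-q\|^2\le\|r\|^2-\tfrac{2-L}{L}\|q\|^2 . \tag{14}$$
Next, $2\varphi(x)-2F(Tx)=\|r\|^2-2B$, where $B=f(Tx)-f(x)+\langle\nabla f(x),r\rangle$. By (10), $0\le B\le\langle q,r\rangle-\|q\|^2/(2L)$. Therefore
$$S(Tx)-\beta(x)\le2\varphi(x)-2F(Tx)\le\|r\|^2 . \tag{15}$$

By (13) and (14), $S(T^{t+1}z)\le\rho_t(z)^2\le S(T^tz)$. Hence $\tau_e\le\nu_e\le\tau_e+1$, and $\tau_e=\nu_e$ if $g=0$. It therefore suffices to prove that
$$[\nu(u)-\nu(v)]_1\le\Lambda\|u-v\|.$$
The case $f=0$ reduces to the case $g=0$, because a proximal operator is a unit gradient step on its 1-smooth Moreau envelope.

**Short steps.** If $L=1$, then $\beta=0$ and (11)–(15) give a descent system. Lemma 1 applies.

**Long steps.** Let $L>1$. We prove (5) with an extra factor $\Lambda^2$ on the right. Step 2 of Lemma 1 then applies unchanged.

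Use the same path and the same function $W$. Bound (7) still holds. By (15), the right side of (6) acquires the error $(\ell+1)\beta(u_i)$. By (11), every move out of $(i,j)$ also gains $L^{-1}\|\nabla f(u_i)-\nabla f(v_j)\|^2$.

First consider a move of $u$ with $\ell\ge1$. Inequalities (13) and (14) give $\beta(u_i)\le K(a_i-a_{i+1})$. For $a_{i+1}\le e<a_i$ we have $\Delta(e)\ge\ell$, because $b_j\le a_{i+1}$. The error is thus at most $2K\int_{a_{i+1}}^{a_i}\Delta(e)\,de$. All such errors add up to at most $2K\int\Delta$.

Now consider a move of $u$ out of $(i,i)$. Put $s=\nabla f(u_i)-\nabla f(v_i)$ and $q=\nabla f(u_i)-\nabla f(u_{i+1})$. We subtract the gains of this move and of the next one, which leaves $(i+1,i)$. No gain is used twice. Since $1+1/K=1/(L-1)$, Cauchy–Schwarz gives $(L-1)\|q\|^2\le\|q-s\|^2+K\|s\|^2$. The net error is therefore
$$\frac{(L-1)\|q\|^2-\|s\|^2-\|s-q\|^2}{L}\le\frac{(K-1)\|s\|^2}{L}\le(\bar K^2-1)(d_i^2-d_{i+1}^2),$$
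where $\bar K=\max(1,K)$. The last step uses (12) and $1/(2-L)=K+1$.

Summing over the path, we obtain
$$\int\Delta^2\le\bar K^2(d_0^2-d_m^2)+2K\int\Delta . \tag{16}$$
When $m=1$, there is no move of $u$ with $\ell\ge1$, so the last term is absent and $a_1-b_0\le\bar K^2(d_0^2-d_1^2)$. Applying this at each time $t<m$ yields
$$\int\Delta=\sum_{t<m}(a_{t+1}-b_t)\le\bar K^2(d_0^2-d_m^2).$$
Substitution in (16) gives the factor $\bar K^2(1+2K)=\Lambda^2$. ∎

### A.2 Proof of Theorem 5

We use the following consequences of (9) (Muratori and Savaré, 2020, Theorem 3.5). The maps $P_t$ form a nonexpansive semigroup. On $t>0$, the slope $|\partial\Phi|(P_tx)$ is finite and nonincreasing. Also on $t>0$, the energy $\Phi(P_tx)$ is locally absolutely continuous, with derivative $-|\partial\Phi|^2(P_tx)$ almost everywhere. Since $\Phi$ is bounded below, $\mathsf t_e(x)$ is finite for $e>0$.

Fix $s>0$. On the set of points of the form $P_tx$ with $t>0$, define
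$$T=P_s,\qquad F=s\Phi,\qquad \varphi(x)=\int_0^s\Phi(P_tx)\,dt,\qquad S=s^2|\partial\Phi|^2 .$$
Integrating (9) gives (3). The energy identity gives
$$2F(x)-2\varphi(x)=2\int_0^s(s-t)\,|\partial\Phi|^2(P_tx)\,dt,$$
$$2\varphi(x)-2F(Tx)=2\int_0^s t\,|\partial\Phi|^2(P_tx)\,dt .$$
Monotonicity of the slope then gives (4).

We have $\mathsf t_e(x)-s\le s\,\nu_{s^2e}(P_sx)\le\mathsf t_e(x)$. Apply Lemma 1 to $P_sx$ and $P_sy$, and change variables to obtain
$$\int_0^\infty\big(|\mathsf t_e(x)-\mathsf t_e(y)|-2s\big)_+^2\,de\le d(x,y)^2 .$$
Monotone convergence as $s\downarrow0$ finishes the proof. ∎

### A.3 Proof of Theorem 7

**Upper bound.** Set $\tau_e^n=n$ for $e\le0$. For $e'<e$, Lemma 6 with $k=\tau_{e'}(y)$ and $m=1+\lfloor\kappa\|x-y\|^2/(e-e')\rfloor$ gives
$$\tau^n_e(x)\le\tau^n_{e'}(y)+1+\kappa\|x-y\|^2/(e-e').$$
When $e'\le0$, this inequality is trivial. Define the Hopf–Lax envelope
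$$\psi(e,x)=\inf_{e'<e,\ y\in\mathbf R^p}\Big\{\tau^n_{e'}(y)+\frac{\kappa\|x-y\|^2}{e-e'}\Big\}.$$
It is upper semicontinuous and takes values in $[0,n]$. For each $x$ and all but finitely many $e$,
$$\tau^n_e(x)-1\le\psi(e,x)\le\tau^n_e(x). \tag{17}$$
The inequality $\|a+b\|^2/(s+t)\le\|a\|^2/s+\|b\|^2/t$ implies
$$\psi(e,x)\le\psi(e',y)+\kappa\|x-y\|^2/(e-e')\qquad\text{for }e'<e. \tag{18}$$

Mollify $\psi$ in $(e,x)$. The resulting smooth function $\psi_\delta$ still takes values in $[0,n]$ and satisfies (18). Take $(e',y)=(e-s,x-sv)$ and let $s\downarrow0$. This gives
$$\partial_e\psi_\delta+\langle\nabla_x\psi_\delta,v\rangle\le\kappa\|v\|^2\quad\text{for every }v.$$
With $v=\nabla_x\psi_\delta/(2\kappa)$, it becomes $\|\nabla_x\psi_\delta\|^2\le-4\kappa\,\partial_e\psi_\delta$. Hence $\int\|\nabla_x\psi_\delta(e,x)\|^2\,de\le4\kappa n$ for every $x$. Integrating along the segment from $z$ to $z'$, we get
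$$\int\big(\psi_\delta(e,z)-\psi_\delta(e,z')\big)^2\,de\le4\kappa n\|z-z'\|^2 .$$

For $|e'-e|<s/2$, inequality (18) gives
$$\psi(e+s,x)-2\kappa\|x-y\|^2/s\le\psi(e',y)\le\psi(e-s,x)+2\kappa\|x-y\|^2/s .$$
Thus $\psi$ is jointly continuous at $(e,x)$ whenever the monotone function $\psi(\cdot,x)$ is continuous at $e$. So $\psi_\delta(e,x)\to\psi(e,x)$ for almost every $e$. Fatou's lemma and (17) complete the upper bound.

**Lower bound.** Identify $\mathbf R^2$ with $\mathbf C$, and let $T$ be multiplication by $\mu=1-\alpha+\alpha\exp(\mathrm i\omega)$ for small $\omega>0$. With $b=|\mu|<1$, we have $|1-\mu|^2=\kappa(1-b^2)$. Take $z=1$ and $z'=b^m$, where $c<m\le n$. Then
$$\rho_t(z)^2=\kappa(1-b^2)b^{2t},\qquad \rho_t(z')=\rho_{t+m}(z).$$
The capped counts differ by exactly $m$ whenever $\rho_n(z)^2\le e<\rho_{m-1}(z)^2$. Therefore
$$\frac{[\tau^n(z)-\tau^n(z')]_c^2}{\|z-z'\|^2}\ge\frac{(m-c)^2\,\kappa(1-b^2)(b^{2m-2}-b^{2n})}{(1-b^m)^2}.$$
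As $\omega\to0$, the right side tends to $4\kappa(n-m+1)(1-c/m)^2$. Choose $m=\lceil\sqrt n\rceil$. ∎

### A.4 Proof of Theorem 8

The proof is a generic chaining argument. The additional point is that the rounding allowances must not accumulate along the chain.

**Symmetrization.** In both cases, $[\tau_\theta(z)-\tau_\theta(z')]_2\le\Lambda\|z-z'\|$. The initial residual of a prediction is at most $2D$ in case (a) and at most $\sqrt\kappa D$ in case (b). So all the count curves vanish for $e\ge4\Lambda^2D^2$. Comparing with a nearest fixed point gives
$$\|\tau_\theta(h_w(\theta))\|\le\Lambda D+2\cdot2\Lambda D=5\Lambda D.$$

The variable $Y=\sup_w[I(w)-\hat I(w)]_5$ therefore has bounded differences $10\Lambda D/N$. By McDiarmid's inequality, it suffices to show that $\mathbf EY\le C\Lambda(\mathcal G_N+D/\sqrt N)$.

Let $A=\{(h_w(\theta_i))_{i\le N}:w\in\mathcal W\}\subset\mathbf R^{Np}$. For independent uniform signs $\sigma_i$ and $a\in A$, put $X(a)=N^{-1}\sum_i\sigma_i\tau_{\theta_i}(a_i)$. Convexity and subadditivity of $[\cdot]_c$ give the usual symmetrization bound
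$$\mathbf EY\le2\,\mathbf E\sup_{a\in A}[X(a)]_{5/2}.$$
If $N<2^{11}$, the bound $\|X(a)\|\le5\Lambda D$ is enough. Otherwise, let $J$ be the largest integer with $2^J\le2^{-11}N$.

**The chain.** Condition on the sample, and let $\Gamma=\mathbf E\sup_{a\in A}\langle\zeta,a\rangle$ be the Gaussian width of $A$, which we may assume finite. The majorizing measure theorem (Talagrand, 2014, Theorem 2.4.1) provides sets $A_j\subset A$ and maps $\pi_j:A\to A_j$ such that
$$|A_0|=1,\qquad |A_j|\le2^{2^j},\qquad \sup_{a\in A}\sum_{j\ge0}2^{j/2}\|a-\pi_ja\|\le C\Gamma . \tag{19}$$
The root and the last link of the chain satisfy
$$\mathbf E\|X(\pi_0a)\|\le\frac{5\Lambda D}{\sqrt N},\qquad [X(a)-X(\pi_Ja)]_2\le\frac{\Lambda\|a-\pi_Ja\|}{\sqrt N}\le\frac{C\Lambda\Gamma}{N}. \tag{20}$$

For $1\le j\le J$ and $(a,a')\in A_j\times A_{j-1}$, write
$$\tau_{\theta_i}(a_i)-\tau_{\theta_i}(a_i')=\xi_i+\chi_i,$$
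where $\chi_i$ is the difference clipped to $[-2,2]$. Then $\|\xi_i\|\le\Lambda\|a_i-a_i'\|$. Taking maxima over these pairs, with $0/0=0$, define
$$M_j=\max\frac{\|\sum_i\sigma_i\xi_i\|}{\Lambda\|a-a'\|},\qquad M_j'(e)=\max\frac{|\sum_i\sigma_i\chi_i(e)|}{2\sqrt N}.$$

Vectors $x_i$ in a Hilbert space satisfy (Pinelis, 1994, Theorem 3.5)
$$\mathbf P\Big(\big\|\textstyle\sum_i\sigma_ix_i\big\|>s\,\big(\sum_i\|x_i\|^2\big)^{1/2}\Big)\le2\exp(-s^2/2).$$
There are at most $2^{2^{j+1}}$ pairs. For $M=M_j$ or $M=M_j'(e)$, a union bound gives
$$\mathbf P(M>3\cdot2^{j/2}+s)\le2\exp(-3\cdot2^j-s^2/2).$$
Integrating this tail,
$$\mathbf E\,(M-3\cdot2^{j/2})_+^2\le4\exp(-3\cdot2^j)\le4^{-j}. \tag{21}$$

**Summing the links.** By (19), the $\xi$-parts of $X(\pi_Ja)-X(\pi_0a)$ have total norm at most $C\Lambda\Gamma N^{-1}\max_j2^{-j/2}M_j$, for every $a$. By (21), this maximum has expectation at most $4$.

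The $\chi$-parts are bounded pointwise, for every $a$, by
$$\frac2{\sqrt N}\sum_{j=1}^JM'_j(e)\le\frac6{\sqrt N}\sum_{j=1}^J2^{j/2}+V(e)\le\frac12+V(e),$$
where
$$V(e)=\frac2{\sqrt N}\sum_{j=1}^J\big(M_j'(e)-3\cdot2^{j/2}\big)_+ .$$
The function $V$ vanishes for $e\ge4\Lambda^2D^2$, so (21) gives $\mathbf E\|V\|\le4\Lambda D/\sqrt N$.

The last link uses an allowance of $2$, and all other links together use $1/2$. With (20), we conclude that
$$\mathbf E\sup_{a\in A}[X(a)]_{5/2}\le C\Lambda\big(\Gamma/N+D/\sqrt N\big).$$
Averaging over the sample turns $\Gamma/N$ into $\mathcal G_N$. ∎
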